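\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Zero-sum linear-quadratic Stackelberg differential games\\ with a private Markovian regime in the criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

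\begin{abstract}
This paper solves a finite-horizon zero-sum linear-quadratic Stackelberg game whose weighting matrices are switched by a Markov chain that only the leader observes. The follower sees the leader's control, so she gives her information away by using it. The dimension and the number of regimes are arbitrary. The state equation does not depend on the regime, its diffusion does not depend on the controls, and uniform convexity-concavity is assumed. We prove that a Stackelberg equilibrium exists in randomized plans, and that the follower can hold the leader arbitrarily close to the Stackelberg value without knowing her plan. Without Brownian noise, the value is the maximum of $\ip{\Pi x}{x}$ over a fibre of the \emph{Riccati hull}, the smallest closed convex family that contains the terminal data and is invariant under one Riccati flow. The hull gives explicit near-optimal strategies to both players. With Brownian noise, a time-splitting of this construction converges at rate $\sqrt h$. Finally, we determine exactly when the coupled Riccati equations of the game with a public regime still give the value. If the control weights do not depend on the regime, the condition is one matrix inequality for each pair of regimes.
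\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 91A15, 91A27, 91A65, 49N10.

\noindent\textbf{Keywords:} Stackelberg differential games, Regime switching, Incomplete information, Signalling, Riccati equations

\section{Introduction}

Stochastic linear-quadratic (LQ, for short) Stackelberg games go back to Bagchi and Ba\c{s}ar \cite{BB} and Yong \cite{Yong}. Sun, Wang and Wen \cite{SWW} solved the zero-sum game by pairing a forward LQ problem for the follower with a backward one for the leader. Wu, Li, Xiong and Zhang \cite{WLXZ} let a Markov chain switch the coefficients. Building on the control theory of Zhang, Li and Xiong \cite{ZLX}, they expressed the equilibrium through coupled differential Riccati equations (CDREs, for short). In that model both players see the chain. Stackelberg LQ games with asymmetric information have also been studied, for instance by Shi, Wang and Xiong \cite{SWX} and Zheng and Shi \cite{ZS}, with prescribed filtrations or noisy observation equations.

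If a regime describes the current priorities or costs of the leader, there is no reason for the follower to see it. He does see what the leader does, and he will draw inferences from it. The follower's filtration is then chosen by the leader. She faces a signalling problem, which is no longer a quadratic optimization over a fixed Hilbert space.

For repeated games this problem was solved by Aumann and Maschler \cite{AM}, and for a Markovian type by Renault \cite{Ren}. Cardaliaguet \cite{Car} and Cardaliaguet and Rainer \cite{CR1} treated differential games with a type fixed at the start and compact control sets. They characterized the value as a dual viscosity solution of an Isaacs equation. Cardaliaguet and Rainer \cite{CR2} represented the value of a game without dynamics as an optimum over belief martingales. Cardaliaguet, Rainer, Rosenberg and Vieille \cite{CRRV} obtained such characterizations for a continuous-time Markov chain, and Ashkenazi-Golan, Rainer and Solan \cite{ARS} gave an algorithm for two states. These Markov games have no controlled state in $\R^n$. In the LQ setting, Hexner \cite{Hex} studied a game with a fixed secret target. Ghimire, Zhang, Xu and Ren \cite{GZXR} computed equilibria of games of this kind by backward induction with belief splitting.

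In this paper we make the regime of \cite{WLXZ} private and ask what replaces the CDREs. To our knowledge, no solution was known for LQ games that combine a controlled state with a privately observed switching regime signalled by the control. Our setting compares with the closest works as follows.
\begin{itemize}
\item In \cite{WLXZ} the value is quadratic in the state. Here it need not be (Example \ref{ex1}), so no system of Riccati equations can represent it in the usual way. Our model is narrower in two respects: the diffusion is not controlled, and the regime enters only the criterion, apart from the drifts of Remark \ref{rem-drift}. We do not address the solvability conjecture of \cite{WLXZ}, which concerns a public regime.
\item In contrast with \cite{Car,CR1,CRRV}, the controls are unbounded, the weights are indefinite, and both the type and the state move. The solution is a convex set of matrices, and no viscosity theory is used. The uninformed player needs no randomization.
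\end{itemize}
The main results are the following.
\begin{itemize}
\item Without Brownian noise, and under uniform convexity-concavity, the Stackelberg value is
\[
V(t,x,p)=\max\{\ip{\Pi x}{x}:(p,\Pi)\in\cK(t)\},
\]
where $p$ is the prior on the regime and $\cK$ is the Riccati hull (Theorem \ref{thm-main}). Alternating the Riccati flow with convexification on a grid of step $h$ computes $\cK$ with error $O(h)$.
\item In the same setting, the follower guarantees this value up to any given error with an explicit controller that has one scalar state per regime (Theorem \ref{thm-F}). He does not need the leader's announcement.
\item With Brownian noise, and again under uniform convexity-concavity, the announcement still does not affect the value. A hull with random shocks gives the value up to $O(\sqrt h)$ (Theorem \ref{thm-noise}), and a Stackelberg equilibrium exists (Theorem \ref{thm-exist}).
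\item Whenever the CDREs of the public game are solvable, we give a necessary and sufficient condition for the follower to be able to guarantee the public value from all initial data (Theorem \ref{thm-K}). For regime-independent control weights it says that, for every two regimes, the follower's equilibrium actions are no farther apart than the leader's, in the norms given by these weights.
\end{itemize}
Several ingredients are borrowed. The splitting of beliefs is from \cite{AM}. Keeping one payoff account per type goes back to Blackwell \cite{Bla} and to the dual game of De Meyer \cite{DM}. Acting on a worst-case model is the certainty equivalence principle of minimax control \cite{BaBe,Ran}, and barrier regularization is a device from online learning \cite{AHR}.

Section \ref{s2} formulates the game, and Section \ref{s3} constructs the hull. Sections \ref{s4} and \ref{s5} treat the follower and the leader. Section \ref{s6} discusses the reduction to CDREs, and Section \ref{s7} gives two examples.

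\section{Preliminaries and model formulation}\label{s2}

Let $\mathcal S=\{1,\dots,D\}$, and let $\Delta$ be the simplex of probability vectors on $\mathcal S$, with vertices $e_i$. Let $\Lambda(s)=[\lambda_{ij}(s)]$ be a generator, not necessarily irreducible. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices with the Frobenius inner product, and $\mathbf 1=(1,\dots,1)^\top$. A function $F(s,i)$ of the regime is extended linearly by $F(s,p)=\sum_ip_iF(s,i)$. For a process on $[t,T]$ we put $\|u\|^2=\E\int_t^T|u|^2ds$. The letters $K$ and $c$ denote positive constants that may change from line to line.

The state equation and the criterion are
\begin{gather}
dX=(AX+B_1u_1+B_2u_2)\,ds+CX\,dW,\qquad X(t)=x\in\R^n,\label{state}\\
J(t,x,p;u_1,u_2)=\E\Big[\int_t^T\ell_{\alpha(s)}(s,X,u_1,u_2)\,ds+\ip{M(\alpha(T))X(T)}{X(T)}\Big],\label{cost}\\
\ell_i(s,x,u_1,u_2)=\ip{Q(s,i)x}{x}+\sum_{k=1}^2\big[2\ip{S_k(s,i)x}{u_k}+\ip{R_k(s,i)u_k}{u_k}\big].\notag
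\end{gather}
Here $W$ is a one-dimensional Brownian motion with $W(t)=0$, and $\alpha$ is a chain with generator $\Lambda$ and $\alpha(t)\sim p$. The follower chooses $u_1\in\R^{m_1}$ and minimizes. The leader chooses $u_2\in\R^{m_2}$ and maximizes. Deterministic affine terms and additive noise are included by adding a constant coordinate to $X$. The next two assumptions hold throughout.

\medskip
\textbf{(H1)} The coefficients and $\Lambda$ are deterministic and Lipschitz in time, and $Q,R_1,R_2,M$ are symmetric.

\textbf{(H2)} $R_1(s,i)\ge cI$ and $R_2(s,i)\le-cI$ for all $s$ and $i$.

\begin{definition}
A \emph{plan} consists of a probability space with a filtration $\mathbb F=(\cF_s)$, adapted processes $W$ and $\alpha$, and a progressive process $u_2$ with $\|u_2\|<\infty$. We require that, given $\cF_s$, the later increments of $W$ and the later path of $\alpha$ are independent, the former Brownian and the latter a $\Lambda$-chain started from $\alpha(s)$.

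A \emph{response} to the plan is a process $u_1$ with $\|u_1\|<\infty$ that is progressive for the augmented filtration of $W$ and $\int_t^\cdot u_2\,ds$.

A \emph{strategy} of the follower is a Borel nonanticipative map $a$ from paths $(W,u_2)\in C\times L^2$ to paths $u_1=a[u_2]\in L^2$, such that $\|a[u_2]\|^2\le K_a(1+\|u_2\|^2)$ for all plans.
\end{definition}

Thus the leader may use the regime and private lotteries, while the follower observes only $W$ and the realized control. Define
\[
V(t,x,p)=\sup_{\text{plans}}\ \inf_{\text{responses}}J,\qquad
V^+(t,x,p)=\inf_{a}\ \sup_{\text{plans}}J(t,x,p;a[u_2],u_2).
\]
Then $V$ is the Stackelberg value, for which the plan is announced, and $V^+$ is what the follower can guarantee without an announcement. Clearly $V\le V^+$.

\medskip
\textbf{Problem (P-ZLQ).} Compute $V$ and $V^+$, and find a Stackelberg equilibrium, that is, a plan attaining $V$ together with a best response.
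\medskip

For $p\in\Delta$ and $\Pi\in\mathbb S^n$ set
\begin{align*}
\Theta_k(s,p,\Pi)&=-R_k(s,p)^{-1}\big(B_k^\top\Pi+S_k(s,p)\big),\\
\cR(s,p,\Pi)&=A^\top\Pi+\Pi A+Q(s,p)-\sum_{k=1}^2\Theta_k^\top R_k(s,p)\Theta_k .
\end{align*}
With $\ell=(\ell_i)_{i\in\mathcal S}$, completing squares gives
\begin{equation}\label{square}
p\cdot\ell+2\ip{\Pi x}{Ax+B_1u_1+B_2u_2}=\ip{\cR x}{x}+\sum_{k=1}^2\ip{R_k(s,p)(u_k-\Theta_kx)}{u_k-\Theta_kx}.
\end{equation}
Let $\cR_k$ be $\cR$ with only the $k$-th term of the sum retained. The CDREs of Player $k$ acting alone and seeing the regime are
\begin{equation}\label{Pk}
\dot P_k(s,i)+\cR_k(s,e_i,P_k(s,i))+C^\top P_k(s,i)C+\sum_j\lambda_{ij}P_k(s,j)=0,\qquad P_k(T,i)=M(i).
\end{equation}

\textbf{(H3)} System \eqref{Pk} with $k=1$ has a solution on $[0,T]$.

\textbf{(H4)} System \eqref{Pk} with $k=2$ has a solution on $[0,T]$.
\medskip

By \cite{ZLX}, these are the uniform convexity and uniform concavity conditions of the game with a public regime, which are imposed in \cite{WLXZ}. We use them only in the form stated here. If $u_k$ is $\mathbb F$-progressive and the other control vanishes, It\^o's formula gives
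\begin{equation}\label{one}
J=\ip{P_k(t,p)x}{x}+\E\int_t^T\ip{R_k(s,\alpha)(u_k-\Xi_kX)}{u_k-\Xi_kX}\,ds,\qquad \Xi_k=\Theta_k(s,e_\alpha,P_k(s,\alpha)).
\end{equation}
For any bounded progressive gains $G_1,G_2$, Gronwall's lemma gives
\begin{equation}\label{gron}
\E\sup_s|X(s)|^2+\|u_1\|^2+\|u_2\|^2\le K\big(|x|^2+\|u_1-G_1X\|^2+\|u_2-G_2X\|^2\big).
\end{equation}
In particular, (H3) implies, for every filtration allowed in a plan,
\begin{equation}\label{convex}
J(t,0,p;u_1,0)\ge c\|u_1\|^2 .
\end{equation}

\begin{remark}\label{rem-drift}
Suppose the drift is $(A+B_2E(\alpha))X+B_1u_1+B_2w$, where $w$ is the leader's control and $B_2$ is injective. If $B_2=I$, the drift matrix is an arbitrary function of the regime. A follower who sees $X$ and $W$, but not $w$, recovers exactly $u_2=E(\alpha)X+w$. Substituting $w=u_2-E(\alpha)X$ puts the problem in the form \eqref{state}--\eqref{cost}. Then $V^+$ is the best guaranteed cost for a jump linear system with a hidden mode, against a disturbance that knows the mode. Assumption (H3) may fail after the substitution. For this reason Theorems \ref{thm-main} and \ref{thm-K} treat $V^+$ without it.
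\end{remark}

\section{The Riccati hull}\label{s3}

In this section $C=0$. While nothing is disclosed, the belief and the value matrix follow the \emph{pooled flow}
\begin{equation}\label{flow}
\dot p=\Lambda^\top p,\qquad \dot\Pi=-\cR(s,p,\Pi).
\end{equation}

A \emph{scheme} $\sigma$ on $[t,T]$ sends messages from finite sets at finitely many deterministic times, possibly including $t$. The law of each message is a function of the current regime and the earlier messages. Let $\mathbb G=(\cG_s)$ be generated by $W$ and the messages. Let $p(s)$ be the law of $\alpha(s)$ given $\cG_s$, with $p(t-)=p$. It solves the first equation of \eqref{flow} between messages, and $p(s-)=\E[p(s)\mid\cG_{s-}]$. Conversely, any splitting $p=\sum_l\theta_lp^l$ is produced by sending $l$ with probability $\theta_lp^l_i/p_i$ in regime $i$.

On the finite tree of message histories, define $\Pi(s)$ backwards by the second equation of \eqref{flow} and
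\[
\Pi(T)=M(p(T)),\qquad \Pi(s-)=\E[\Pi(s)\mid\cG_{s-}]\quad\text{at message times}.
\]
Put $\Pi^\sigma(t,p)=\Pi(t-)$. We work under the following condition.

\medskip
\textbf{(B)} There is $L$ such that, for all $t$, $p$ and $\sigma$, the process $\Pi(\cdot)$ exists and $|\Pi|\le L$.

\begin{lemma}\label{lem-B}
Assumptions (H3) and (H4) imply $P_1(s,p(s))\le\Pi(s)\le P_2(s,p(s))$, and hence (B).
\end{lemma}

\begin{proof}
The bounds hold at $T$. They are linear in $p$, so they pass backwards through message times.

By (H2), $\cR_1\le\cR\le\cR_2$. The form $\ip{\cR_1x}{x}$ is a minimum over $u_1$ of linear functions of $(p,\Pi)$, so $\cR_1$ is concave. Likewise $\cR_2$ is convex. Between messages, $\bar P(s)=P_1(s,p(s))$ therefore satisfies
\[
-\dot{\bar P}=\sum_ip_i\cR_1(s,e_i,P_1(s,i))\le\cR(s,p,\bar P).
\]
Since $\cR$ is quadratic in $\Pi$, the difference $Z=\Pi-\bar P$ satisfies $\dot Z+G^\top Z+ZG\le0$ for a continuous $G$, as long as $\Pi$ exists. Hence $Z\ge0$ propagates backwards. The upper bound is symmetric, and the two bounds exclude blow-up.
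\end{proof}

\begin{definition}
The \emph{Riccati hull} $\cK(t)$ is the closure in $\Delta\times\mathbb S^n$ of the set of all pairs $(p,\Pi^\sigma(t,p))$. We set
\[
\cV(t,x,p)=\max\{\ip{\Pi x}{x}:(p,\Pi)\in\cK(t)\}.
\]
\end{definition}

Call a family of sets $\cK'(s)\subset\Delta\times\mathbb S^n$ \emph{invariant} if every solution of \eqref{flow} on an interval $[s,r]$, with $p(s)\in\Delta$, that ends in $\cK'(r)$ starts in $\cK'(s)$.

\begin{proposition}\label{prop-hull}
Let (B) hold.
\begin{enumerate}
\item[(i)] $|\Pi^\sigma(t,p)-\Pi^\sigma(t,p')|\le K|p-p'|$, uniformly in $\sigma$. Hence $\cV(t,x,p)=\sup_\sigma\ip{\Pi^\sigma(t,p)x}{x}$.
\item[(ii)] $\cK$ is the smallest invariant family of closed convex sets with $\cK(T)\supset\{(p,M(p)):p\in\Delta\}$.
\item[(iii)] $\cK(\cdot)$ is Lipschitz in the Hausdorff distance.
\item[(iv)] Let $t=t_0<\dots<t_N=T$ be a grid of step $h$. Starting from $\cK(T)$, alternately transport backwards by \eqref{flow} over one step, discarding points with $p\notin\Delta$, and take the convex hull. The resulting set lies in $\cK(t)$. For each $(p,\Pi)\in\cK(t)$ it contains a point $(p,\Pi')$ with $|\Pi-\Pi'|\le Kh$.
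\end{enumerate}
\end{proposition}

\begin{proof}
(i) The formula for $\cR$ makes sense when $p$ is replaced by any nonzero $m\in\R^D_+$. It is smooth and positively homogeneous of degree one in $(m,\Pi)$. It is thus Lipschitz on the convex cone $\{|\Pi|\le L|m|_1\}$, with value $0$ at the origin.

For a message history $\omega$ up to time $s$, let $m_i^\omega(s)=\mathbb P(\omega,\alpha(s)=i)$ and $\widetilde\Pi^\omega=|m^\omega|_1\Pi^\omega$. Then $\widetilde\Pi^\omega$ has derivative $-\cR(s,m^\omega,\widetilde\Pi^\omega)$ and terminal value $M(m^\omega)$. At a message time it is the sum of its values at the children of $\omega$. The vectors $m^\omega$ are obtained from $p$ by a Markov kernel, so $\sum_\omega|m^\omega-m'^\omega|_1\le|p-p'|_1$. Now apply Gronwall's lemma to $\sum_\omega|\widetilde\Pi^\omega-\widetilde\Pi'^\omega|$.

(ii) An additional message at time $t$ realizes any convex combination, so $\cK(t)$ is convex. Prefixing a silent period to a scheme, and using (i) to pass to the closure, gives invariance. Any other such family contains all pairs $(p,\Pi^\sigma(t,p))$, by backward induction on the tree.

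(iii) Let $s<r$, and write $k=(p,\Pi)$. For a scheme starting at $s$, we have $k(s-)=\E k(r-)+O(r-s)$, and $\E k(r-)\in\cK(r)$ by convexity. Conversely, if $\sigma$ starts at $r$ and is preceded by silence, then $\Pi^\sigma(s,p)=\Pi^\sigma(r,p)+O(r-s)$ by (i).

(iv) The set is compact, and it consists of the pairs generated by schemes that send messages only at grid times. Given any scheme, put $\bar k(s)=(\bar p,\bar\Pi)(s)=\E[k(s)\mid\cG_{t_j}]$ on $[t_j,t_{j+1})$, with $\bar k(t-)=k(t-)$ and $\bar k(T)=k(T)$. Then $\bar p$ solves the first equation of \eqref{flow} and splits only at grid times. So it is the belief process of a grid scheme, whose matrix process we call $\Pi'$.

The processes $\bar\Pi$ and $\Pi'$ obey the same terminal and jump conditions. By Taylor's formula, whose linear term has zero conditional mean,
\[
-\dot{\bar\Pi}=\E[\cR(s,k)\mid\cG_{t_j}]=\cR(s,\bar k)+O\big(\E[|k-\bar k|^2\mid\cG_{t_j}]\big).
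\]
The process $k$ is a bounded martingale plus a Lipschitz process. Orthogonality of martingale increments gives $\int_t^T\E|k-\bar k|^2ds\le Kh$. Gronwall's lemma for $\E|\bar\Pi-\Pi'|$ completes the proof.
\end{proof}

\section{The follower's problem}\label{s4}

Without the announcement the follower cannot compute a posterior. We show that he can manufacture a substitute from the observed control. We still take $C=0$.

Fix $[t_0,t_1]\subset[0,T]$. Let $\cK(s)$, $s\in[t_0,t_1]$, be any invariant, Hausdorff continuous family of compact convex subsets of $\Delta\times\{|\Pi|\le L\}$, each projecting onto $\Delta$. Say that $z\in\R^D$ \emph{dominates} $\cK(s)$ at $x$ if $p\cdot z\ge\ip{\Pi x}{x}$ for all $(p,\Pi)\in\cK(s)$. Given $X(t_0)=x$, a vector $z$ and $\eps>0$, consider the controller
\begin{equation}\label{rule}
\left\{
\begin{aligned}
&(\hat p,\hat\Pi)(s)=\operatorname*{arg\,max}_{(p,\Pi)\in\cK(s)}\Big\{p\cdot y(s)+\ip{\Pi X(s)}{X(s)}+\eps\sum_i\log p_i-\frac\eps2|\Pi|^2\Big\},\\
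&u_1=\Theta_1(s,\hat p,\hat\Pi)X,\\
&\dot y=\ell(s,X,u_1,u_2)-\Lambda y+\nu,\qquad \nu_i=\sqrt\eps/\hat p_i,\qquad y(t_0)=-z .
\end{aligned}
\right.
\end{equation}
The coordinate $y_i$ is the account of a leader who is now in regime $i$. The term $\nu$ credits the regimes that look unlikely. It compensates for the fact that the backward flow of beliefs leaves $\Delta$. Write $e=u_2-\Theta_2(s,\hat p,\hat\Pi)X$.

\begin{theorem}\label{thm-F}
There are $c,K,\eps_0>0$, depending only on the coefficients, $T$ and $L$, with the following property. Let $\eps\le\eps_0$, and let $z$ dominate $\cK(t_0)$ at $x$. For each $u_2\in L^2(t_0,t_1)$, the system \eqref{state}, \eqref{rule} has a unique solution, which is Borel and nonanticipative in the data. It determines a vector $z^+$ that dominates $\cK(t_1)$ at $X(t_1)$, with
\[
|z^+|\le K\mathcal Z,\qquad \mathcal Z:=1+|z|+|x|^2+\int_{t_0}^{t_1}|e|^2ds .
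\]
Suppose moreover that $\alpha$ is a $\Lambda$-chain in a filtration for which $u_2$ is progressive and square integrable, and that $(x,z)$ is measurable at time $t_0$ with $\E(|x|^2+|z|)<\infty$. Then
\begin{equation}\label{guar}
\E\Big[\int_{t_0}^{t_1}\big(\ell_{\alpha(s)}+c|e|^2\big)ds+z^+_{\alpha(t_1)}\Big]\le\E\Big[z_{\alpha(t_0)}+K\sqrt\eps\,(1+|z|+|x|^2)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Write $k=(p,\Pi)$, $\xi=(y,XX^\top)$ and $\phi(k)=-\sum_i\log p_i+\frac12|\Pi|^2\ge0$. Then $\hat k$ maximizes $\ip{\xi}{k}-\eps\phi(k)$ over $\cK(s)$. Let $F(s,k)$ be the vector field of \eqref{flow}, and let $k^\circ$ be a point of $\cK(s)$ with uniform belief.

\emph{Step 1: well-posedness.} The function $\phi$ is strongly convex. So the maximizer is unique and Lipschitz in $\xi$, and it is continuous in $(s,\xi)$ because $\cK$ is continuous. The optimality condition in the direction $k^\circ-\hat k$ gives
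\[
\eps\sum_i1/\hat p_i\le K(1+|y|+|X|^2).
\]
Thus the right-hand sides of the closed system are locally Lipschitz in $(X,y)$, with constants integrable in time. Since $|u_1|\le K|X|$, the state stays bounded, and the equation for $y$ then has linear growth. The solution is therefore unique and global, and it is continuous and nonanticipative in the data. The pathwise version of \eqref{gron} gives
\begin{equation}\label{size}
\sup_s|X|^2+\int_{t_0}^{t_1}|\ell|\,ds\le K\mathcal Z .
\end{equation}

\emph{Step 2: the potential.} Let $\psi(s)$ be the maximum in \eqref{rule}. Along the solution, $\hat p$ stays in a compact subset of the relative interior of $\Delta$. Hence, for $r-s$ uniformly small, the solution $k(\cdot)$ of \eqref{flow} with $k(r)=\hat k(r)$ exists on $[s,r]$ and has $p(s)\in\Delta$. By invariance $k(s)\in\cK(s)$, so
\[
\psi(r)-\psi(s)\le\Big[\ip{\xi(\cdot)}{k(\cdot)}-\eps\phi(k(\cdot))\Big]_s^r .
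\]
Sum over a partition and let its mesh tend to zero. As $\hat k$ is continuous,
\[
\psi(t_1)-\psi(t_0)\le\int_{t_0}^{t_1}\Big[\ip{\dot\xi}{\hat k}+\ip{\xi}{F(s,\hat k)}-\eps\ip{\nabla\phi(\hat k)}{F(s,\hat k)}\Big]ds .
\]
In the first two terms the contributions of $\Lambda$ cancel. By \eqref{square}, their sum is
\[
\hat p\cdot(\ell+\nu)+2\ip{\hat\Pi X}{\dot X}-\ip{\cR X}{X}=D\sqrt\eps+\ip{R_2(s,\hat p)e}{e}.
\]
The last term is at most $K\eps\sum_i1/\hat p_i=K\sqrt\eps\sum_i\nu_i$. Domination gives $\psi(t_0)\le0$. With $b=\int_{t_0}^{t_1}\sum_i\nu_i\,ds$, we obtain
\[
\psi(t_1)\le-2c\int_{t_0}^{t_1}|e|^2ds+K\sqrt\eps\,(1+b).
\]
Let $\mu=\max_{k\in\cK(t_1)}\ip{\xi(t_1)}{k}$, attained at $k^*$. Testing $\psi(t_1)$ with $(1-\sqrt\eps)k^*+\sqrt\eps\,k^\circ$ yields
\begin{equation}\label{mu}
\mu\le-2c\int_{t_0}^{t_1}|e|^2ds+K\sqrt\eps\,\big(\mathcal Z+b+|y(t_1)|\big).
\end{equation}

\emph{Step 3: the total credit is bounded.} Let $\dot\rho=\Lambda^\top\rho$, with $\rho(t_0)$ uniform. Then $\rho_i\ge c_0>0$ and $\frac d{ds}(\rho\cdot y)=\rho\cdot(\ell+\nu)$. By \eqref{size},
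\[
\rho(t_1)\cdot y(t_1)\ge c_0b-K\mathcal Z .
\]
Since $\cK(t_1)$ has a point over each vertex of $\Delta$, we also have $y_i(t_1)\le\bar\mu:=\max(\mu,0)+K\mathcal Z$ for every $i$. Therefore
\[
c_0b+c_0\sum_i\big(\bar\mu-y_i(t_1)\big)\le c_0b+\bar\mu-\rho(t_1)\cdot y(t_1)\le\bar\mu+K\mathcal Z .
\]
So $b+|y(t_1)|\le K(\max(\mu,0)+\mathcal Z)$. Inserting this in \eqref{mu} and taking $\eps_0$ small, we get
\begin{equation}\label{mu2}
b+|y(t_1)|\le K\mathcal Z,\qquad \mu\le-c\int_{t_0}^{t_1}|e|^2ds+K\sqrt\eps\,(1+|z|+|x|^2).
\end{equation}
The vector $z^+=\mu\mathbf 1-y(t_1)$ dominates $\cK(t_1)$ at $X(t_1)$, and $|z^+|\le K\mathcal Z$.

\emph{Step 4: expectations.} The first bound in \eqref{mu2} also holds at intermediate times, and $\E\mathcal Z<\infty$. So Dynkin's formula applies to $y_{\alpha(s)}(s)$ and gives
\[
\E\,y_{\alpha(t_1)}(t_1)=-\E z_{\alpha(t_0)}+\E\int_{t_0}^{t_1}\big(\ell_{\alpha(s)}+\nu_{\alpha(s)}\big)ds .
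\]
Since $\nu\ge0$, the second bound in \eqref{mu2} gives \eqref{guar}.
\end{proof}

\section{The leader's problem}\label{s5}

\subsection{The value without Brownian noise}

Against a known strategy the leader can imitate any linear feedback. The following lemma allows any $C$.

\begin{lemma}\label{lem-delay}
Let $a$ be a strategy, $G$ a bounded progressive gain and $\eta>0$. There is a plan with $\|u_2-GX\|\le\eta$, where $X$ is the state under $(a[u_2],u_2)$. Both controls are adapted to any filtration to which $W$ and $G$ are adapted.
\end{lemma}

\begin{proof}
Define $u_2(s)=G(s)X((s-\delta)\vee t)$ successively on intervals of length $\delta$. Apply the growth bound of $a$ to $u_21_{[t,s]}$ and use Gronwall's lemma. This bounds both controls independently of $\delta$. Hence $\E|X(s)-X((s-\delta)\vee t)|^2\le K\delta$.
\end{proof}

\begin{theorem}\label{thm-main}
Let $C=0$.
\begin{enumerate}
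\item[(i)] Under (B), $V^+=\cV$. For a suitable $z$ and small $\eps$, the controller \eqref{rule} on $[t,T]$ guarantees $J\le\cV(t,x,p)+K\sqrt\eps\,(1+|x|^2)$ against every plan.
\item[(ii)] Under (B) and (H3), and in particular under (H3) and (H4), $V=V^+=\cV$. For any scheme $\sigma$, the leader secures $\ip{\Pi^\sigma(t,p)x}{x}$ with the plan
\begin{equation}\label{plan}
u_2^*=\Theta_2X^*,\qquad \dot X^*=(A+B_1\Theta_1+B_2\Theta_2)X^*,\quad X^*(t)=x,
\end{equation}
where $\Theta_k=\Theta_k(s,p(s),\Pi(s))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop-hull}, $\cV(t,x,\cdot)$ is concave and $K|x|^2$-Lipschitz. A supporting hyperplane at $p$ gives a vector $z$ that dominates $\cK(t)$ at $x$, with $p\cdot z=\cV(t,x,p)$ and $|z|\le K|x|^2$. Apply Theorem \ref{thm-F} on $[t,T]$. Domination at time $T$ means $z_i^+\ge\ip{M(i)X(T)}{X(T)}$ for all $i$. So \eqref{guar} gives the stated guarantee, and $V^+\le\cV$.

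Now fix a scheme, and let both controls be $\mathbb G$-progressive. Conditioning on $\cG_s$ replaces $\ell_{\alpha(s)}$ by $p(s)\cdot\ell$, and similarly in the terminal term. The jumps of $\ip{\Pi X}{X}$ at message times have mean zero. Hence \eqref{square} yields
\begin{equation}\label{ident}
J=\ip{\Pi^\sigma(t,p)x}{x}+\sum_{k=1}^2\E\int_t^T\ip{R_k(s,p(s))(u_k-\Theta_kX)}{u_k-\Theta_kX}\,ds .
\end{equation}
Lemma \ref{lem-delay} with $G=\Theta_2$ gives $V^+\ge\ip{\Pi^\sigma(t,p)x}{x}$. This proves (i).

Every response to \eqref{plan} is $\mathbb G$-progressive. Put $u_1^*=\Theta_1X^*$. Both squares in \eqref{ident} vanish at $(u_1^*,u_2^*)$, so the first variation of $J$ vanishes there. By \eqref{convex},
\begin{equation}\label{lower}
\begin{aligned}
J(t,x,p;u_1,u_2^*)&=\ip{\Pi^\sigma(t,p)x}{x}+J(t,0,p;u_1-u_1^*,0)\\
&\ge\ip{\Pi^\sigma(t,p)x}{x}+c\|u_1-u_1^*\|^2 .
\end{aligned}
\end{equation}
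Thus $V\ge\cV$, which proves (ii).
\end{proof}

The messages in \eqref{plan} are private lotteries of the leader. They reach the follower only through her control.

\subsection{The value with Brownian noise}

Now let $C$ be arbitrary. Put $h=(T-t)/N$, $t_j=t+jh$ and $w_j=W(t_{j+1})-W(t_j)$. Let $\zeta_j$ be the conditional expectation of $w_j$ given a finite partition of its range, so fine that $\E|w_j-\zeta_j|^2\le h^2$. Set $\Gamma_j=I+C(t_j)\zeta_j$.

Define $\cK^h$ backwards from $\cK^h(T-)=\{(p,M(p)):p\in\Delta\}$. On $[t_j,t_{j+1}]$ it is the smallest invariant family of closed convex sets with terminal set $\cK^h(t_{j+1}-)$. At grid times,
\begin{equation}\label{shock}
\cK^h(t_j-)=\Big\{\big(p,\E[\Gamma_j^\top\Pi(\zeta_j)\Gamma_j]\big):(p,\Pi(\zeta))\in\cK^h(t_j)\text{ for each value }\zeta\text{ of }\zeta_j\Big\}.
\end{equation}
Let $\cV^h$ be obtained from $\cK^h$ as $\cV$ is from $\cK$.

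\begin{theorem}\label{thm-noise}
Let (H3) and (H4) hold. Then $V=V^+$. For all small $h$ the sets $\cK^h$ are uniformly bounded, and
\[
|V(t,x,p)-\cV^h(t-,x,p)|\le K\sqrt h\,|x|^2 .
\]
\end{theorem}

\begin{proof}
Constants are independent of $h$ unless they carry the subscript $h$.

\emph{Step 1: an auxiliary game.} Let $X^h(t-)=x$ and $X^h(t_j)=\Gamma_jX^h(t_j-)$ for $j<N$. Between grid times let $X^h$ solve \eqref{state} without its noise term. Let $J^h$ be the criterion \eqref{cost} for $X^h$. During $[t_j,t_{j+1})$, both players are told $W$ up to time $t_{j+1}$. By the definition of a plan, $\alpha$ remains a $\Lambda$-chain in this enlarged filtration. Also $X^h(t_j-)$ is $\cF_{t_j}$-measurable, and $\zeta_j$ is independent of $\cF_{t_j}$. Hence \eqref{gron} holds in this game too.

In \eqref{Pk}, replace the term $C^\top P_kC$ by the jumps
\[
P_k(t_j-,i)=\E[\Gamma_j^\top P_k(t_j,i)\Gamma_j]=P_k(t_j,i)+\big(h+O(h^2)\big)C^\top P_k(t_j,i)C .
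\]
This is a consistent one-step approximation of a locally Lipschitz differential equation that is solvable on $[0,T]$. So its solutions $P_k^h$ exist and are uniformly bounded for small $h$. They give \eqref{one} and \eqref{convex} for $J^h$.

Let schemes now depend also on the shocks already observed. A shock is one more node of the finite tree. It leaves the belief unchanged, and $\Pi$ before it is the mean of $\Gamma_j^\top\Pi\Gamma_j$ after it. This operation is linear and monotone, so it preserves the bounds of Lemma \ref{lem-B} with $P_k^h$ in place of $P_k$. It multiplies the Lipschitz constant in Proposition \ref{prop-hull}(i) by a finite factor. Parts (ii) and (iii) of that proposition then follow on each step, and show that these schemes generate $\cK^h$. The jump of $\ip{\Pi X^h}{X^h}$ at a shock has mean zero, so \eqref{ident} and \eqref{lower} hold for $J^h$.

\emph{Step 2: the follower in the auxiliary game.} Fix $\eta\in(0,1)$, and let $z$ dominate $\cK^h(t_j-)$ at a point $x'$. We claim that there are vectors $z(\zeta)$ such that $z(\zeta_j)$ dominates $\cK^h(t_j)$ at $\Gamma_jx'$ and
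\[
\E z(\zeta_j)\le z+\eta\mathbf 1 .
\]
Indeed, the means of all such dominating families form a convex, upward closed set $Z\subset\R^D$. Each $\cV^h(t_j,\Gamma_jx',\cdot)$ is concave and continuous, so it is the infimum of its linear majorants. By \eqref{shock},
\[
\inf_{z'\in Z}q\cdot z'=\E\,\cV^h(t_j,\Gamma_jx',q)=\cV^h(t_j-,x',q)\le q\cdot z\qquad\text{for all }q\in\Delta .
\]
By separation, $z$ lies in the closure of $Z$, which proves the claim. The vectors $z(\zeta)$ can be taken rational, and hence Borel in $(x',z)$. They are bounded below by domination and their mean is bounded above. So $|z(\zeta)|\le K_h(1+|z|+|x'|^2)$.

Start from a vector $z^0$ dominating $\cK^h(t-)$ at $x$, with $p\cdot z^0=\cV^h(t-,x,p)$. Alternate the update above with the controller \eqref{rule}, whose output $z^+$ is the next $z$. By independence of $\zeta_j$, each update raises $\E z_{\alpha(t_j)}$ by at most $\eta$. All the vectors $z$, and $|X^h|^2$, are bounded by $K_h(1+|z^0|+|x|^2+\int_t^T|e|^2ds)$, uniformly in $\eps$. Summing \eqref{guar} and taking $\eps$ small, we get a control $u_1^h$ with
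\begin{equation}\label{auxF}
J^h(u_1^h,u_2)+c\|e\|^2\le\cV^h(t-,x,p)+(N+1)\eta\qquad\text{for every plan}.
\end{equation}

\emph{Step 3: comparison of the two games.} For a control $u$ of the auxiliary game, let $\tau u(s)=u(s-h)$, and $\tau u=0$ on $[t,t+h)$. Then $\tau u$ is adapted in the original game. Let $u_1,u_2$ be original controls and $u_1^h,u_2^h$ auxiliary ones. We claim that
\begin{equation}\label{compare}
J(\tau u_1^h,u_2)\le J^h(u_1^h,u_2)+K\sqrt h\,\cN,\qquad J(u_1,\tau u_2^h)\ge J^h(u_1,u_2^h)-K\sqrt h\,\cN,
\end{equation}
where $\cN$ is $|x|^2$ plus the squared norms of the two arguments of $J^h$.

Within a step, $\E|X(s)-X(t_j)|^2+\E|X^h(s)-X^h(t_j-)|^2\le Kh\cN$. The time integrals of the control terms in the two state equations differ by at most $Kh\cN$ in mean square. Put $d_j=X(t_j)-X^h(t_j-)$. The differences of the noise terms,
\[
\int_{t_j}^{t_{j+1}}CX\,dW-C(t_j)\zeta_jX^h(t_j-),
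\]
are martingale differences with second moments at most $Kh(\E|d_j|^2+h\cN)$. The discrete Gronwall lemma gives $\sup_s\E|X(s)-X^h(s)|^2\le Kh\cN$. This handles all terms of the criterion that do not contain the delayed control.

In the other terms, shift time by $h$. A weight evaluated at $(s+h,\alpha(s+h))$ differs from its value at $(s,\alpha(s))$ by $O(h)$ in conditional mean, given the enlarged filtration at time $s$. Together with the state estimate, this costs $K\sqrt h\,\cN$. The auxiliary criterion also has terms on $[T-h,T]$ that are lost by the delay. The cross term there is $O(\sqrt h\,\cN)$, and the quadratic term has the favourable sign by (H2). This proves \eqref{compare}.

\emph{Step 4: conclusion.} For the control in \eqref{auxF}, estimate \eqref{gron} gives $\cN\le K(|x|^2+\|e\|^2)$. The map $u_2\mapsto\tau u_1^h$ is a strategy. For small $h$, the term $c\|e\|^2$ absorbs the part of the error in \eqref{compare} that depends on the plan. As $\eta$ is arbitrary,
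\[
V^+(t,x,p)\le\cV^h(t-,x,p)+K\sqrt h\,|x|^2 .
\]
Next take an auxiliary scheme and its plan $u_2^*$. Any response $u_1$ to $\tau u_2^*$ is progressive for the auxiliary filtration of the noise and the messages. Moreover $\cN\le K(|x|^2+\|u_1-u_1^*\|^2)$. So \eqref{lower} and \eqref{compare} give
\[
V(t,x,p)\ge\cV^h(t-,x,p)-K\sqrt h\,|x|^2 .
\]
Since $V\le V^+$, both assertions follow.
\end{proof}

\subsection{Existence of a Stackelberg equilibrium}

\begin{theorem}\label{thm-exist}
Let (H3) and (H4) hold. Then Problem (P-ZLQ) has a Stackelberg equilibrium for every $(t,x,p)$.
\end{theorem}

\begin{proof}
Take a maximizing sequence of plans $u_2^l$. Since $0$ is a response, \eqref{one} with $k=2$ and \eqref{gron} show that $\|u_2^l\|$ is bounded. Let $\Psi$ be the fundamental matrix of $d\Psi=A\Psi\,ds+C\Psi\,dW$, so that
\[
X(s)=\Psi(s)\Big(x+\int_t^s\Psi^{-1}(B_1u_1+B_2u_2)\,dr\Big).
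\]
Put $Y^l=\int_t^\cdot u_2^l\,ds$. The laws of $(\alpha,W,\Psi,Y^l,|u_2^l|_{L^2})$ are tight. By Skorokhod's theorem we may assume almost sure convergence along a subsequence. Then $u_2^l\to u_2$ weakly in $L^2(t,T)$ almost surely, and $\|u_2\|<\infty$. The conditional law required of a plan is expressed by identities between expectations of bounded, almost surely continuous functionals, because $\alpha$ has no fixed jump times. So the limit is a plan for the filtration of $(\alpha,W,Y)$.

Let $a$ be a bounded, continuous, nonanticipative map from paths $(W,Y)$ to $L^2(t,T)$. Write
\[
J(a,u_2^l)=J(0,u_2^l)+\big[J(a,u_2^l)-J(0,u_2^l)\big].
\]
By \eqref{one}, weak lower semicontinuity and Fatou's lemma, the upper limit of the first term is at most $J(0,u_2)$. The bracket is the expectation of a random variable that converges almost surely, since $u_2^l$ enters it affinely against strongly convergent factors. This variable is bounded by $1+|u_2^l|_{L^2}$ times a polynomial in $\sup|\Psi|$ and $\sup|\Psi^{-1}|$, so it is uniformly integrable. Hence $J(a,u_2)\ge V(t,x,p)$.

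Responses of this form are dense among all responses to the limit plan, so that plan attains $V$. A best response exists by \eqref{convex}.
\end{proof}

\section{The discussion on the reduction to coupled Riccati equations}\label{s6}

In this section $C$ is arbitrary. The CDREs of the game with a public regime are
\begin{equation}\label{pub}
\dot\Pi^\circ(s,i)+\cR(s,e_i,\Pi^\circ(s,i))+C^\top\Pi^\circ(s,i)C+\sum_j\lambda_{ij}\Pi^\circ(s,j)=0,\qquad\Pi^\circ(T,i)=M(i).
\end{equation}
Put $\Theta_k^i=\Theta_k(s,e_i,\Pi^\circ(s,i))$ and
\[
f_i(s,x,u_1,u_2)=\sum_{k=1}^2\ip{R_k(s,i)(u_k-\Theta_k^ix)}{u_k-\Theta_k^ix}.
\]
For all $\mathbb F$-progressive controls, It\^o's formula gives
\begin{equation}\label{pubid}
J=\ip{\Pi^\circ(t,p)x}{x}+\E\int_t^Tf_{\alpha(s)}(s,X,u_1,u_2)\,ds .
\end{equation}
Under (H3) and (H4), let one player use the feedback $\Theta_k^{\alpha}$ and the other use $0$. Comparing \eqref{pubid} with \eqref{one} gives $P_1\le\Pi^\circ\le P_2$, so \eqref{pub} is solvable on $[0,T]$. The next theorem needs only this solvability.

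\begin{theorem}\label{thm-K}
Suppose \eqref{pub} has a solution on $[0,T]$. Then $V^+(t,x,p)\ge\ip{\Pi^\circ(t,p)x}{x}$. Equality holds for all $(t,x,p)$ if and only if
\begin{equation}\label{crit}
\mathcal E(s,p):=\cR(s,p,\Pi^\circ(s,p))-\sum_ip_i\cR(s,e_i,\Pi^\circ(s,i))\le0\qquad\text{on }[0,T]\times\Delta .
\end{equation}
In that case, $J\le\ip{\Pi^\circ(t,p)x}{x}$ for every pair of controls obeying the memoryless rule
\begin{equation}\label{phi}
u_1=\varphi(s,X,u_2),\qquad\varphi(s,x,u_2):=\operatorname*{arg\,min}_{u}\ \max_if_i(s,x,u,u_2).
\end{equation}
If $R_1$ and $R_2$ do not depend on the regime, \eqref{crit} is equivalent to
\begin{equation}\label{pair}
\mathcal D_{ij}(s):=\sum_{k=1}^2(\Theta_k^i-\Theta_k^j)^\top R_k(\Theta_k^i-\Theta_k^j)\le0\qquad\text{for all }s\text{ and all }i<j .
\end{equation}
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{pubid} and Lemma \ref{lem-delay} with $G=\Theta_2^{\alpha}$.

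\emph{Necessity.} Fix $t<T$ and $p$, and let $p(\cdot)$ solve $\dot p=\Lambda^\top p$ from $p$. For small $\delta$, let $\Pi^\delta$ solve
\[
\dot\Pi^\delta+\cR(s,p(s),\Pi^\delta)+C^\top\Pi^\delta C=0\quad\text{on }[t,t+\delta],\qquad\Pi^\delta(t+\delta)=\Pi^\circ(t+\delta,p(t+\delta)).
\]
Apply Lemma \ref{lem-delay} with $G=\Theta_2(s,p(s),\Pi^\delta(s))$ before $t+\delta$ and $G=\Theta_2^\alpha$ afterwards. Until $t+\delta$ the controls depend only on $W$, so they are independent of $\alpha$. Using \eqref{square} on the first interval and \eqref{pubid} on the second, we get $V^+(t,x,p)\ge\ip{\Pi^\delta(t)x}{x}$. Since
\[
\Pi^\delta(t)-\Pi^\circ(t,p)=\delta\,\mathcal E(t,p)+o(\delta),
\]
equality for all initial data forces \eqref{crit} for $s<T$, and at $T$ by continuity.

\emph{Sufficiency.} The left side of \eqref{square} is linear in $(p,\Pi)$. Comparing it at $(p,\Pi^\circ(s,p))$ and at the points $(e_i,\Pi^\circ(s,i))$ gives
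\[
\sum_ip_if_i=\ip{\mathcal E(s,p)x}{x}+\sum_{k=1}^2\ip{R_k(s,p)(u_k-\Theta_kx)}{u_k-\Theta_kx},\qquad\Theta_k=\Theta_k(s,p,\Pi^\circ(s,p)).
\]
Under \eqref{crit}, the minimum over $u_1$ is nonpositive for every $p$. The sum is strongly convex in $u_1$ and linear in $p$, so it has a saddle point. Hence $\varphi$ is well defined and continuous, $f_i(s,x,\varphi,u_2)\le0$ for all $i$, and $\varphi=\Theta_1x$ for some $p$. In particular $|\varphi|\le K|x|$. The assertion about \eqref{phi} now follows from \eqref{pubid}.

To obtain a strategy, put $X^\delta(s)=X((s-\delta)\vee t)$ and $u_1=\varphi(s,X^\delta,u_2)$. At $u_1=\varphi$ we have both $f_i\le0$ and $f_i\le K|x|^2-c|u_2|^2$. So for a large constant $L'$,
\[
f_i(s,X^\delta,u_1,u_2)\le-c\varrho^2,\qquad\varrho:=\max(|u_2|-L'|X^\delta|,0).
\]
By Gronwall's lemma, $\E\sup|X|^2+\|u_1\|^2+\|u_2\|^2\le K(|x|^2+\|\varrho\|^2)$. Replacing $X^\delta$ by $X$ therefore changes the integral in \eqref{pubid} by at most $K\sqrt\delta\,(|x|^2+\|\varrho\|^2)$. For small $\delta$, this strategy guarantees $\ip{\Pi^\circ(t,p)x}{x}+K\sqrt\delta\,|x|^2$.

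\emph{Pairs.} If $R_k$ does not depend on the regime, then $\Theta_k=\sum_ip_i\Theta_k^i$. The variance identity gives
\begin{equation}\label{var}
\mathcal E(s,p)=\sum_{i<j}p_ip_j\mathcal D_{ij}(s).
\end{equation}
So \eqref{pair} implies \eqref{crit}. Priors supported on two regimes give the converse.
\end{proof}

\begin{remark}
Condition \eqref{pair} says that $\Theta_2^ix\mapsto\Theta_1^ix$ is a well-defined $1$-Lipschitz map for the norms given by $-R_2$ and $R_1$. The rule $\varphi$ extends this map to the additional point $u_2$. This is the one-point extension in Kirszbraun's theorem \cite{Kir}, and \eqref{var} is the identity behind its classical proof. If $S_1$ and $S_2$ are also independent of the regime, \eqref{pair} holds whenever $B_1R_1^{-1}B_1^\top+B_2R_2^{-1}B_2^\top\le0$.
\end{remark}

\section{Examples}\label{s7}

The first example gives the value in closed form for two switching targets, in any dimension. It is a Markovian counterpart of the game in \cite{Hex}.

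\begin{example}\label{ex1}
Let $D=2$ and $C=0$, and let (H3) and (H4) hold. Let $\Lambda$ be constant, and put $\kappa=\lambda_{12}+\lambda_{21}$. Suppose a block $\theta$ of the state evolves autonomously, and that the regime affects only those entries of $Q,S_1,S_2,M$ that involve $\theta$.

The diagonal block of \eqref{pub} for the remaining coordinates is then the same in both regimes. So $\Theta_k^1-\Theta_k^2$ acts only on $\theta$, and $d(s)=\ip{\mathcal D_{12}(s)X(s)}{X(s)}$ is a deterministic function that does not depend on the controls. Let $\beta(s)=\lambda_{12}\mathbb P(\alpha(s)=1)+\lambda_{21}\mathbb P(\alpha(s)=2)$. We claim that
\begin{equation}\label{rent}
\begin{gathered}
V(t,x,p)=\ip{\Pi^\circ(t,p)x}{x}+g(t)p_1p_2+\int_t^Tg(s)\beta(s)\,ds,\\
g(s)=\max_{r\in[s,T]}\int_s^re^{-2\kappa(s'-s)}d(s')\,ds' .
\end{gathered}
\end{equation}

For a scheme put $\chi(s)=\E[p_1(s)p_2(s)]$. Condition the integrand of \eqref{pubid} on $\cG_s$ and use \eqref{var}. This shows that, on $\mathbb G$-progressive controls, $J$ has the stationary value $\ip{\Pi^\circ(t,p)x}{x}+\int_t^Td(s)\chi(s)\,ds$. A quadratic functional has at most one stationary value, so by \eqref{ident} this equals $\ip{\Pi^\sigma(t,p)x}{x}$.

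Between messages $\dot\chi=\beta-2\kappa\chi$, and at messages $\chi$ jumps down, by Jensen's inequality. The function $g$ is Lipschitz and nonnegative, with $g(T)=0$. It satisfies $d\le2\kappa g-\dot g$ almost everywhere, with equality on $\{g>0\}$. Integration by parts gives
\[
\int_t^Td(s)\chi(s)\,ds\le\int_t^T(2\kappa g-\dot g)\chi\,ds\le g(t)p_1p_2+\int_t^Tg\beta\,ds .
\]
Disclose the regime completely on finite sets that increase to a dense subset of $\{g=0\}$. The second inequality is then an equality. The first becomes one in the limit, since $\chi\to0$ almost everywhere on $\{g=0\}$. Theorem \ref{thm-main} now gives \eqref{rent}. The leader should act on the true regime when $g=0$, and disclose nothing new when $g>0$.

For instance, take regimes $\pm1$ with equal switching rates, $\dot X_k=u_k$ for $k=1,2$, and $\dot\theta=0$ in $\R^2$. Let the running payoff be $u_1^2-u_2^2$ and the terminal payoff $2\alpha(T)(\theta_1X_1+\theta_2X_2)$. Then $d(s)=4e^{-2\kappa(T-s)}(\theta_1^2-\theta_2^2)$, and
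\[
g(s)=4(T-s)e^{-2\kappa(T-s)}\max(\theta_1^2-\theta_2^2,0).
\]
So $V$ is not a quadratic function of the state, although all coefficients are constant.
\end{example}

The second example has a hidden regime in the drift, as in Remark \ref{rem-drift}.

\begin{example}
Let $\dot X=a_{\alpha}X+u_1+w$ be scalar, with distinct $a_1,\dots,a_D$. Let the running payoff be $X^2+u_1^2-\gamma^2w^2$ with $\gamma>1$, and put $u_2=a_\alpha X+w$. Set
\[
\varsigma=1-\gamma^{-2},\qquad\pi(a)=\frac{a+\sqrt{a^2+\varsigma}}{\varsigma},\qquad M(i)=\pi(a_i).
\]
For $\Lambda=0$, system \eqref{pub} has the constant solution $\pi(a_i)$, with $\Theta_1^i=-\pi(a_i)$ and $\Theta_2^i=a_i+\gamma^{-2}\pi(a_i)$. Since $0<\pi'<2/\varsigma$,
\[
\pi'\,(1-\gamma^{-1})<\frac{2\gamma}{\gamma+1}<\gamma .
\]
Hence $|\Theta_1^i-\Theta_1^j|<\gamma|\Theta_2^i-\Theta_2^j|$, which is \eqref{pair} with strict inequality. By continuous dependence, it persists on $[0,T]$ for all sufficiently small generators.

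For these generators Theorem \ref{thm-K} shows that hiding the mode costs the follower nothing, however unstable the modes are. His rule must send $\Theta_2^ix$ to $\Theta_1^ix$. Since $\pi$ is strictly convex, for $D\ge3$ and $x\ne0$ these points are not collinear, so the rule is not affine in $u_2$.
\end{example}

\end{document}
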